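\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{The Smoothness Needed for the Strong Approximation of Empirical Copula Processes by Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For i.i.d.\ observations in fixed dimension, we characterize the copulas whose empirical copula process can be approximated, uniformly and almost surely with error tending to zero, by a single process that is Gaussian jointly in the argument and the sample size. The criterion is a series test on second differences, and it applies to every copula. We then consider the class of copulas with a bounded density and a gradient whose modulus of continuity is $O((\log\log 1/t)^{-a})$. Every member admits a single Gaussian process if and only if $a>1/2$. Every member admits a sequence of Gaussian processes, with unrestricted joint law, if and only if $a>1/6$. In particular, some continuously differentiable copula admits no almost sure Gaussian approximation.
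\end{abstract}

\section{Introduction}
Our purpose is to determine how far the smoothness assumption in the strong approximation theorem of \citet{BZ} can be relaxed. Fix $d\ge2$, and let $\mathbf U_1,\mathbf U_2,\ldots$ be independent random vectors whose distribution function is a copula $\C$. As we only use ranks, this covers all i.i.d.\ samples with continuous margins. Let $\mathbb G_n$ be the empirical distribution function of the first $n$ vectors, let $G_{jn}$ be its margins, and put $G_{jn}^-(s)=\inf\{x\in[0,1]:G_{jn}(x)\ge s\}$. The empirical copula and the empirical copula process are
\[
\C_n(u)=\mathbb G_n\big(G_{1n}^-(u_1),\ldots,G_{dn}^-(u_d)\big),\qquad
\A_n=\sqrt n(\C_n-\C).
\]
Write $\|\cdot\|$ for the supremum norm. \citet{BZ} speak of a strong approximation when $\|\A_n-\Z_n\|=O(b_n)$ a.s., for Gaussian processes $\Z_n$ and constants $b_n\to0$. Some such rate exists exactly when
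\begin{equation}\label{SA}
\|\A_n-\Z_n\|\longrightarrow0\quad\text{a.s.}
\end{equation}
We call $(\Z_n)$ a \emph{sequence of Gaussian processes} if each $\Z_n$ is Gaussian. We call it a \emph{single Gaussian process} if all the variables $\Z_n(u)$ are jointly Gaussian. Means and covariances are arbitrary in both cases. The theorem of Bouzebda and Zari provides a single Gaussian process of Kiefer type, with $b_n=n^{-1/(4d)}(\log n)^{3/2}$, when $\C$ has continuous second derivatives on the closed cube.

Weak convergence is known under much less. \citet{FRW} obtained it from continuous first derivatives, and \citet[Proposition 3.1]{Segers} requires continuity of $\dot\C_j=\partial\C/\partial u_j$ only where $0<u_j<1$. \citet{BSV} treat nondifferentiable copulas in weaker topologies. Almost sure results rest on the representation of \citet{Stute}, for which see also \citet{Deh09}, \citet{Koj} and \citet{BP}. The most general form known to us is Proposition 4.2 of \citet{Segers}, which lets the second derivatives grow at the boundary. Together with \citet{CH}, it yields (\ref{SA}). Lower bounds that hold for every coupling are known for the Kiefer approximation of the quantile process \citep{Deh97}. We know of no earlier necessary and sufficient condition for (\ref{SA}), nor of a copula whose empirical process converges weakly but cannot be strongly approximated.

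We give such a condition for single Gaussian processes, with no assumption on $\C$. We give another for the process of Bouzebda and Zari, whenever the partial derivatives that define it exist. Both are series tests, and the critical modulus of continuity of the gradient is $(\log\log1/t)^{-1/2}$. Sequences of Gaussian processes are strictly more powerful. Among copulas with bounded bivariate densities, their critical modulus is $(\log\log1/t)^{-1/6}$. At that modulus we construct a copula for which no choice of Gaussian processes and no coupling gives (\ref{SA}).

Several ingredients are classical. Our test has the form of the criterion of \citet{Pro} for the strong law, and it is applied to a weighted version of the second differences of \citet{Zyg}. The splitting of a Gaussian path into a small part and a Cameron--Martin part is familiar from work on Strassen's law, such as \citet{GK}. The use of one uniform variable to nest exceptional events comes from the almost sure representation theorem of \citet{Dud}.

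Section \ref{main} introduces the Gaussian processes and states the results. Section \ref{appl} applies them to explicit classes of copulas. The proofs are in Section \ref{proofs}.

\section{Main results}\label{main}
\subsection{Gaussian processes}
Let $\B$ be the continuous centered Gaussian process on $[0,1]^d$ with covariance $\C(u\wedge v)-\C(u)\C(v)$. The Kiefer process $\K(u,t)$ has this covariance multiplied by $t\wedge t'$. Thus $\B_n=n^{-1/2}\K(\cdot,n)$ is distributed as $\B$. For a function $x$ on the cube, put
\[
x^{(j)}(s)=x(1,\ldots,1,s,1,\ldots,1),\qquad
\vec x(u)=\big(x^{(1)}(u_1),\ldots,x^{(d)}(u_d)\big).
\]
Functions on the cube are extended to $\R^d$ by composition with the nearest point projection $\pi$. Euclidean norms are denoted by $|\cdot|$.

Let $S(u)$ be the nonnegative square root of the covariance matrix of $\vec\B(u)$. That covariance matrix has entries $\PP(U_j\le u_j,U_k\le u_k)-u_ju_k$. Define
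\begin{equation}\label{zeta}
\zeta(t)=\frac1t\sup_{u\in[0,1]^d}\ \sup_{|z|\le t}\big|\C(u+S(u)z)+\C(u-S(u)z)-2\C(u)\big|.
\end{equation}
Estimating the margins displaces $u$ by about $n^{-1/2}\vec\B_n(u)$. So $\zeta$ measures the nonlinearity of $\C$ along the displacements that actually occur. The matrix $S(u)$ accounts both for the boundary and for degenerate dependence.

Suppose that each $\dot\C_j(u)$ exists whenever $0<u_j<1$. The process of \citet{BZ} is then
\[
\K^*_\C(u,t)=\K(u,t)-\nabla\C(u)\cdot\vec\K(u,t),
\]
where the value given to $\dot\C_j(u)$ for $u_j\in\{0,1\}$ is immaterial. Put
\[
\omega(t)=\sup_{|u-v|\le t}\big\{\E(\K^*_\C(u,1)-\K^*_\C(v,1))^2\big\}^{1/2}.
\]
If $\C$ is continuously differentiable on the closed cube, we denote the modulus of continuity of $\nabla\C$ there by $\eta$.

\subsection{Strong approximation results}
A nonnegative function $\lambda$ is said to \emph{pass the series test} if
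\begin{equation}\label{test}
\sum_{k\ge1}\exp\Big(-\frac{\delta}{\lambda(2^{-k})^2}\Big)<\infty\quad\text{for every }\delta>0,
\end{equation}
where $\exp(-\delta/0)=0$. Positive statements are made on a suitable probability space. Approximation by a given kind of process is called \emph{impossible} if, on every probability space carrying the sample and such a process, there is no event of positive probability on which $\|\A_n-\Z_n\|\to0$.

\begin{theorem}\label{single}
Let $\C$ be any copula.
\begin{enumerate}
\item[(i)] If $\zeta$ passes the series test, then (\ref{SA}) holds with the single Gaussian process $\Z_n=\B_n-L_n\cdot\vec\B_n$, for some deterministic continuous maps $L_n:[0,1]^d\to[0,1]^d$.
\item[(ii)] Otherwise, approximation by a single Gaussian process is impossible.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{kiefer}
Assume that each $\dot\C_j(u)$ exists whenever $0<u_j<1$. If $\omega$ passes the series test, then (\ref{SA}) holds with $\Z_n=n^{-1/2}\K^*_\C(\cdot,n)$. Otherwise, approximation by this process is impossible.
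\end{theorem}

For convergence in probability the series is replaced by a limit.

\begin{theorem}\label{prob}
Let $\C$ be any copula. There is a sequence of Gaussian processes with $\|\A_n-\Z_n\|\to0$ in probability if and only if $\zeta(t)\to0$ as $t\to0$.
\end{theorem}

Almost sure approximation by a sequence of Gaussian processes has a threshold of its own.

\begin{theorem}\label{seq}
\begin{enumerate}
\item[(i)] Assume that $\C$ is continuously differentiable on $[0,1]^d$, that its bivariate margins have bounded densities, and that $\eta(t)=o((\log\log1/t)^{-1/6})$. Then (\ref{SA}) holds for a sequence of centered Gaussian processes.
\item[(ii)] For each $d\ge2$ there is a continuously differentiable copula, with a continuous density between $1/2$ and $3/2$ and with $\eta(t)=O((\log\log1/t)^{-1/6})$, for which approximation by a sequence of Gaussian processes is impossible.
\end{enumerate}
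\end{theorem}

\begin{remark}\rm
The two exponents can be understood informally as follows. The marginal processes infinitely often reach a height of order $r=(\log\log n)^{1/2}$. At such times $\A_n$ may contain a nonlinear term of size $r\eta$, which a single Gaussian process cannot follow. A sequence can add to each $\Z_n$ a Gaussian noise whose large deviations reproduce this term. Lemmas \ref{noise} and \ref{hadamard} show that the noise needed in the worst case has size $\eta\sqrt{r\eta}$. This tends to zero when $\eta=o(r^{-1/3})$.
\end{remark}

\begin{remark}\rm
Theorem \ref{seq} is sharp for a class of copulas; unlike the first three theorems, it is not a criterion for each copula. Without bounded bivariate densities, our results only place the critical exponent for sequences in $[1/6,1/2]$. We do not study the best rate $b_n$.
\end{remark}

\section{Applications}\label{appl}
\subsection{The critical moduli of continuity}
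For $a>0$, let $\mathcal C_a$ be the class of continuously differentiable copulas on $[0,1]^d$ with a bounded density and with $\eta(t)=O((\log\log1/t)^{-a})$. By \citet{FRW} and \citet{Segers}, $\A_n$ converges weakly for every member of every $\mathcal C_a$.

\begin{corollary}\label{classes}
Every $\C\in\mathcal C_a$ satisfies (\ref{SA})
\begin{enumerate}
\item[(i)] with $\Z_n=n^{-1/2}\K^*_\C(\cdot,n)$ if and only if $a>1/2$;
\item[(ii)] with some single Gaussian process if and only if $a>1/2$;
\item[(iii)] with some sequence of Gaussian processes if and only if $a>1/6$.
\end{enumerate}
\end{corollary}

\subsection{Strong approximation without weak convergence}
Weak convergence of $\A_n$ therefore does not imply a strong approximation. The converse implication fails too.

\begin{corollary}\label{noweak}
There is a bivariate copula with a bounded density for which (\ref{SA}) holds with a single Gaussian process, although $\A_n(\frac12,\frac12)$ has no limit in distribution.
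\end{corollary}

All our examples have the form
\begin{equation}\label{Cf}
\C_f(u)=\{u_1u_2+f(u_1)u_2(1-u_2)\}\,u_3\cdots u_d,
\end{equation}
where $f(0)=f(1)=0$ and $f$ is $\frac12$-Lipschitz. This is a copula with density $1+f'(u_1)(1-2u_2)$.

\section{Proofs}\label{proofs}
The letter $K$ denotes constants that depend only on $d$, unless further dependence is indicated. We use throughout the bound $|\C(u)-\C(v)|\le\sum_j|u_j-v_j|$.

We also use the following \emph{diagonal argument}. Suppose that $\limsup_n\Delta_n^{(p)}\le K/p$ a.s.\ for each $p\ge2$. Choose $n_p\uparrow\infty$ with $\PP(\sup_{n\ge n_p}\Delta^{(p)}_n>2K/p)\le2^{-p}$, and put $p_n=p$ for $n_p\le n<n_{p+1}$. Then $\Delta_n^{(p_n)}=O(1/p_n)$ a.s. This also proves the equivalence stated with (\ref{SA}).

\medskip\noindent{\bf Fact 1} \citep{CH}. For every copula, the sample and a Kiefer process can be constructed so that, almost surely,
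\[
\|\sqrt n(\mathbb G_n-\C)-\B_n\|=O\big(n^{-1/(4d)}(\log n)^{3/2}\big).
\]
Through its conditional law given the sample, this Kiefer process can be adjoined to any space that carries the sample. We always do so.

\medskip\noindent{\bf Fact 2} \citep[see][]{LT,Lif}. Let $G$ be a centered Gaussian element of a separable Banach space, with Cameron--Martin norm $|\cdot|_G$. This norm does not increase under bounded linear maps. For $\delta>0$ put
\[
R^G_\delta(x)=\min\{|h|_G:\|x-h\|\le\delta\},\qquad \min\emptyset=\infty .
\]
\begin{enumerate}
\item[(a)] $\PP(\|G\|\le\delta)>0$, and $\PP(\|G-h\|\le\delta)\ge e^{-|h|_G^2/2}\,\PP(\|G\|\le\delta)$.
\item[(b)] (Borell) $\PP(R_\delta^G(G)>r)\le1-\Phi(a+r)$ for $r\ge0$. Here $\Phi$ is the standard normal distribution function and $\Phi(a)=\PP(\|G\|\le\delta)$.
\item[(c)] If a finite Gaussian vector $X$, centered or not, has $\PP(\|X\|\le x)\ge p>0$, then $\E\|X\|\le K_p\,x$.
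\item[(d)] (Sudakov) The coordinates of a centered Gaussian vector $X$ can be covered by at most $\exp\{K(\E\|X\|)^2/\varepsilon^2\}$ balls of radius $\varepsilon$ in $L^2$.
\item[(e)] For linear maps $T,A$ and standard normal vectors $Y,Y'$ of the appropriate dimensions, $\E\|TAY\|\le\|A\|_{\rm op}\E\|TY'\|$.
\end{enumerate}
In the centered case of (c), the hypothesis bounds each variance and Gaussian concentration does the rest. The general case follows by subtracting an independent copy.

\subsection*{Preliminary lemmas}
\begin{lemma}\label{rep}
Almost surely, $\|\B_n\|=O(\sqrt{\log n})$ and $\sup_{|u-v|\le n^{-1/5}}|\B_n(u)-\B_n(v)|\to0$. Moreover, uniformly in the arguments,
\begin{align}
\sqrt n\,(G_{jn}^-(s)-s)&=-\B_n^{(j)}(s)+o(1),\label{quant}\\
\A_n(u)&=\B_n(u)+\sqrt n\,\{\C(u-n^{-1/2}\vec\B_n(u))-\C(u)\}+o(1).\label{repr}
\end{align}
\end{lemma}
\noindent{\it Proof.} We have $\E(\B(u)-\B(v))^2\le\sum_j|u_j-v_j|$. The first two assertions thus follow from Dudley's entropy bound, Gaussian concentration and the Borel--Cantelli lemma. Put $\alpha_n=\sqrt n(\mathbb G_n-\C)$. Since $|G_{jn}(G_{jn}^-(s))-s|\le1/n$,
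\[
\sqrt n(G_{jn}^-(s)-s)=-\alpha_n^{(j)}(G_{jn}^-(s))+O(n^{-1/2}),
\]
and Fact 1 gives (\ref{quant}). With $v=(G_{jn}^-(u_j))_j$ we have $\A_n(u)=\alpha_n(v)+\sqrt n\{\C(v)-\C(u)\}$, which gives (\ref{repr}).\eop

Write $R_\delta=R_\delta^\B$. If $|h|_\B\le r$, then
\begin{equation}\label{CM}
\vec h(u)\in\{S(u)z:|z|\le r\},\qquad \|h^{(j)}\|\le r/2,\qquad\int_0^1\{(h^{(j)})'\}^2\le r^2,
\end{equation}
because $\vec\B(u)$ has covariance $S(u)^2$ and $\B^{(j)}$ is a standard Brownian bridge.

Apply Fact 2(b), with radius $\delta/2$, to the process $2^{-k}\K(u,4^kt)$, $0\le t\le1$, whose law does not depend on $k$. The section at time $t$ of one of its Cameron--Martin functions of norm $r$ has $|\cdot|_\B$-norm at most $r\sqrt t$. Hence
\begin{equation}\label{block}
\PP\Big(\max_{4^{k-1}<n\le4^k}R_\delta(\B_n)>r\Big)\le K_{\delta,\C}\,e^{-r^2/4},\qquad r\ge0.
\end{equation}
Finally, if $0=n_0<n_1<\cdots$, the processes $\B'_i=(n_i-n_{i-1})^{-1/2}\{\K(\cdot,n_i)-\K(\cdot,n_{i-1})\}$ are independent copies of $\B$, and
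\begin{equation}\label{indep}
\E\|\B_{n_i}-\B_i'\|\le K(n_{i-1}/n_i)^{1/2}.
\end{equation}

The matrix $S(u)^2$ is Lipschitz in $u$. For nonnegative matrices, $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$ \citep[Theorem X.1.1]{Bha}. Therefore, for all $u,x$ and $|y|\le t$,
\begin{equation}\label{second}
|\C(x+S(u)y)+\C(x-S(u)y)-2\C(x)|\le t\zeta(t)+Kt|x-u|^{1/2}.
\end{equation}

\begin{lemma}\label{linear}
Put $\lambda(t)=\zeta(t)+\sqrt t$. For $0<t\le1$ there is a continuous map $L^t:[0,1]^d\to[0,1]^d$ such that
\begin{equation}\label{lin}
|\C(u+S(u)z)-\C(u)-L^t(u)\cdot S(u)z|\le Kt\lambda(t),\qquad|z|\le t.
\end{equation}
Under the assumption of Theorem \ref{kiefer}, (\ref{lin}) also holds with $L^t=\nabla\C$ and $\lambda(t)=\omega(Kt)+\sqrt t$.
\end{lemma}
\noindent{\it Proof.} Let $\varphi$ be a smooth even probability density supported in the unit ball, and put $\varphi_t=t^{-d}\varphi(\cdot/t)$. The function $\tilde\C=\C*\varphi_{t^2}$ is within $Kt^2$ of $\C$, and its gradient lies in $[0,1]^d$. Put $g(z)=\tilde\C(u+S(u)z)$ and $g_t=g*\varphi_t$. By (\ref{second}),
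\[
|g(z+y)+g(z-y)-2g(z)|\le Kt\lambda(t),\qquad |y|,|z|\le t.
\]
The function $\varphi_t$ is even with integral one, and its second derivatives are even with integral zero. So on $|z|\le t$ we have $|g_t-g|\le Kt\lambda(t)$, and the second derivatives of $g_t$ are at most $K\lambda(t)/t$ in absolute value. Taylor's formula gives (\ref{lin}) with
\[
L^t(u)=\int\nabla\tilde\C(u+S(u)y)\varphi_t(y)\,dy .
\]

For the second assertion, set $\dot\C_j(x)=0$ when $x_j\notin(0,1)$. Then $\nabla\C$ is almost everywhere the gradient of the extended copula. The increment $\K^*_\C(u,1)-\K^*_\C(x,1)$ differs from $(\nabla\C(x)-\nabla\C(u))\cdot\vec\B_1(u)$ by at most $K|x-u|^{1/2}$ in $L^2$. Hence
\[
|S(u)(\nabla\C(x)-\nabla\C(u))|\le\omega(|x-u|)+K|x-u|^{1/2}.
\]
Average this over $x$ to replace $\nabla\C(x)$ by $\nabla\tilde\C(x)$, and integrate along the segment from $u$ to $u+S(u)z$.\eop

\subsection*{Proof of the positive parts of Theorems \ref{single}, \ref{kiefer} and \ref{prob}.}
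Take $\lambda$ and $L^t$ from Lemma \ref{linear}. If $R_\delta(\B_n)\le t\sqrt n$, then (\ref{CM}) and (\ref{lin}) give, for all $u$,
\begin{equation}\label{linerr}
\big|\sqrt n\{\C(u-n^{-1/2}\vec\B_n(u))-\C(u)\}+L^t(u)\cdot\vec\B_n(u)\big|\le K\delta+K\sqrt n\,t\lambda(t).
\end{equation}
If $\zeta(t)\to0$, choose $t=t_n$ with $\sqrt n\,t_n\to\infty$ and $\sqrt n\,t_n\lambda(t_n)\to0$. Together with (\ref{repr}), this proves sufficiency in Theorem \ref{prob}.

Now assume the series test of Theorem \ref{single} or \ref{kiefer}. The corresponding $\lambda$ then passes the test as well. Write $\lambda_j=\lambda(2^{-j})$ and fix $\delta>0$. For large $k$, let $m=m(k)$ be the largest integer in $[0,k]$ with $2^m\lambda_{k-m}\le\delta$. It exists because $\lambda_k\to0$, and $m<k$. For $4^{k-1}<n\le4^k$ take $t=2^{m-k}$. The right side of (\ref{linerr}) is then at most $K\delta$. By (\ref{block}), the condition $R_\delta(\B_n)\le t\sqrt n$ fails somewhere in this block with probability at most $K_{\delta,\C}\exp(-4^m/16)$.

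Put $j=k-m-1$. Maximality of $m$ gives $2^{m+1}\lambda_j>\delta$, and the pair $(j,m)$ determines $k$. Thus
\[
\sum_ke^{-4^{m(k)}/16}\le\sum_{j\ge0}\ \sum_{m\ge0:\,2^{m+1}\lambda_j>\delta}e^{-4^m/16}
\le K\sum_{j\ge0}\exp\Big(-\frac{\delta^2}{64\lambda_j^2}\Big)<\infty.
\]
Hence $\limsup_n\|\A_n-\B_n+L^t\cdot\vec\B_n\|\le K\delta$ a.s. In Theorem \ref{kiefer}, $L^t$ does not depend on $\delta$, and we are done. In Theorem \ref{single}, we conclude by the diagonal argument.\eop

\subsection*{Proof of the negative part of Theorem \ref{kiefer}.}
Suppose that the series for $\omega$ diverges for some $\delta$. Fix an integer $q\ge1$ and put $n_k=4^{k-q}$ for $k\ge q$. Choose $u_k,v_k$ with $|u_k-v_k|\le2^{-k}$ that attain at least half of $\omega(2^{-k})$. For the process under consideration, put $W_k(t)=\K^*_\C(u_k,t)-\K^*_\C(v_k,t)$.

The variables $X_k=n_k^{-1/2}\{W_k(n_k)-W_k(n_{k-1})\}$ are independent, centered and normal, with standard deviations at least $\omega(2^{-k})/3$. A standard normal variable exceeds $x\ge0$ with probability at least $e^{-x^2}/K$. So the Borel--Cantelli lemma gives $\limsup|X_k|\ge\sqrt\delta/3$ a.s.

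On the other hand, the margins of $\C_n$ are within $1/n$ of the identity, whence
\[
|\A_n(u)-\A_n(v)|\le K\sqrt n\,|u-v|+Kn^{-1/2}.
\]
Wherever the approximation holds, we therefore have $\limsup|X_k|\le K2^{-q}$. For large $q$ this is a null event.\eop

\subsection*{Proof of the negative parts of Theorems \ref{single} and \ref{prob}.}
Both proofs examine one short increment of $\A_n$. Given $t$, choose $u$ and $|z|\le t$ such that $g(y)=\C(u+S(u)y)$ satisfies $|g(z)+g(-z)-2g(0)|\ge t\zeta(t)/2$. For $n$ with $t\le n^{-1/4}$, put
\[
\psi(y)=\sqrt n\,\{g(z-y/\sqrt n)-g(z)-g(-y/\sqrt n)+g(0)\}.
\]
This is a $K$-Lipschitz function of $S(u)y$, and
\begin{equation}\label{psi}
\psi(0)=0,\qquad|\psi(\sqrt n\,z)|\ge\sqrt n\,t\zeta(t)/2,\qquad\|\psi\|\le K\sqrt n\,t.
\end{equation}
Enlarging the space, write $\vec\B_n(u)=S(u)Y$ with $Y$ standard normal. By Lemma \ref{rep}, almost surely and uniformly in all these choices,
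\begin{equation}\label{incr}
\A_n(u+S(u)z)-\A_n(u)=\psi(Y)+o(1).
\end{equation}

\medskip\noindent{\it Theorem \ref{prob}.} Suppose that $\zeta(t_i)\ge c>0$ for some $t_i\to0$, and take $n_i=\lceil t_i^{-2}\rceil$. By (\ref{psi}), a subsequence of the corresponding functions $\psi_i$ converges locally uniformly to a bounded, continuous, nonconstant $\psi_\infty$. If a Gaussian approximation in probability existed, (\ref{incr}) would make $\psi_\infty(Y)$ a limit in law of Gaussian variables, hence Gaussian. But a bounded Gaussian variable is constant, which is a contradiction.

\medskip\noindent{\it Theorem \ref{single}.} Put $\lambda(t)=\zeta(t)+\sqrt t$ and $\lambda_j=\lambda(2^{-j})\le K$. Suppose that $\sum_j\exp(-\delta/\lambda_j^2)=\infty$. Suppose also that a single Gaussian process approximates $\A_n$ on an event $\Omega_0$ of probability $p>0$. In this proof $K$ may depend on $p$.

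\smallskip\noindent{\it Step 1: choice of scales.} Call $j$ \emph{good} if $\lambda_{j-i}\le2^{i/4}\lambda_j$ for $0\le i\le j$. For any $k$, an index $j\le k$ maximizing $2^{j/4}\lambda_j$ is good, and $\lambda_k\le2^{-(k-j)/4}\lambda_j$. Since
\[
\sum_{i\ge0}\exp(-2^{i/2}\delta/\lambda_j^2)\le K_\delta\exp(-\delta/\lambda_j^2),
\]
the series restricted to good indices diverges. Indices with $\zeta(2^{-j})<\lambda_j/2$ have $\lambda_j\le2^{1-j/2}$. They contribute a finite sum, and we discard them.

For $\ell$ an integer power of $2$, let $J_\ell$ consist of the remaining good indices with $\ell/2<\lambda_j\le\ell$. Then $\sum_\ell\#J_\ell\,e^{-\delta/\ell^2}=\infty$. So either some $J_\ell$ is infinite, or $\#J_\ell\ge e^{\delta/(2\ell^2)}$ for arbitrarily small $\ell$. In both cases there are arbitrarily large integers $N$, each with an $\ell$ such that
\[
\log N\ge\delta/(9\ell^2),\qquad\#J_\ell\ge N^3.
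\]
Choose $j_1<\cdots<j_N$ in $J_\ell$, with $j_1\ge N$ and with gaps of at least $N$.

Let $Q\ge4$ be a large power of $2$. It stays fixed while $N\to\infty$, and $K$ does not depend on it. Put
\[
r=\sqrt{\log N}/Q,\qquad\tau=r\ell\ge\sqrt\delta/(3Q),\qquad t_i=2^{-j_i},\qquad n_i=\lceil r^2/t_i^2\rceil.
\]
Let $u_i,z_i,\psi_i$ correspond to $(t_i,n_i)$, and put $X_i=\Z_{n_i}(u_i+S(u_i)z_i)-\Z_{n_i}(u_i)$. The $X_i$ are jointly Gaussian. By (\ref{incr}) and (\ref{indep}), there are independent standard normal vectors $Y_i$ such that
\begin{equation}\label{XY}
\mathbf 1_{\Omega_0}\max_{i\le N}|X_i-\psi_i(Y_i)|\to0\quad\text{in probability.}
\end{equation}

\smallskip\noindent{\it Step 2: the increments grow sublinearly.} We claim that, for large $N$,
\begin{equation}\label{sublin}
|\psi_i(y)|\le K\sqrt Q\,\tau\qquad\text{for }|y|\le2Qr.
\end{equation}
Drop the index $i$, write $2Q=2^q$, and let $\Delta_z$ denote a forward difference. Iterating the identity $\Delta_{2z}=2\Delta_z+\Delta_z^2$ gives
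\[
\Delta_z=2^{-q}\Delta_{2^qz}-\sum_{m=0}^{q-1}2^{-m-1}\Delta^2_{2^mz}.
\]
Let $|v|\le2^qt$. By (\ref{lin}) at scale $2^{q+1}t$ and goodness, $2^{-q}|\Delta_v\Delta_{2^qz}g(0)|\le K2^{q/4}t\lambda(t)$. By (\ref{second}) and goodness, each term $2^{-m-1}|\Delta_v\Delta^2_{2^mz}g(0)|$ obeys the same bound; here we use $(2^qt)^{1/2}\le\lambda(2^qt)$. Thus
\[
|\Delta_v\Delta_zg(0)|\le K(q+1)2^{q/4}t\lambda(t)\le K\sqrt Q\,t\ell .
\]
Taking $v=-y/\sqrt n$ proves (\ref{sublin}).

\smallskip\noindent{\it Step 3: many of the $X_i$ are close together.} With probability tending to one, $\max_i|Y_i|\le2\sqrt{\log N}=2Qr$. By (\ref{XY}), (\ref{sublin}) and Fact 2(c), $\E\max_i|X_i|\le K\sqrt Q\,\tau$. By Fact 2(d), the variables $X_i-\E X_i$ are covered by at most $\sqrt N$ balls of radius $K\tau/(r\sqrt Q)$. Their means are covered by $KQ$ intervals of length $\tau/\sqrt Q$.

For large $N$ we can therefore find a deterministic set $I$ of $\lceil e^{2r^2}\rceil=\lceil N^{2/Q^2}\rceil$ indices that share one ball and one interval. The usual bound for Gaussian maxima gives
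\begin{equation}\label{range}
\E\max_{i,i'\in I}|X_i-X_{i'}|\le K\tau/\sqrt Q.
\end{equation}

\smallskip\noindent{\it Step 4: the $\psi_i(Y_i)$ are not.} By (\ref{psi}), $\psi_i$ vanishes at the origin and has absolute value at least $\tau/8$ at a point of norm at most $r+1$. It is $K$-Lipschitz, and $\tau$ is bounded below. Hence, for large $N$ and some $c>0$ depending on $d,Q,\delta$,
\[
\PP(|\psi_i(Y_i)|\ge\tau/10)\ge ce^{-r^2},\qquad\PP(|\psi_i(Y_i)|\le\tau/40)\ge c.
\]
Since $r\to\infty$, independence shows that each of these events occurs for some $i\in I$, with probability tending to one. By (\ref{XY}), the left side of (\ref{range}) is then at least $p\tau/40$ for large $N$. This contradicts (\ref{range}) when $Q$ is large.\eop

\subsection*{Proof of Theorem \ref{seq}(i).}
Here $\dot\C_j$ is taken continuous on the closed cube. Let $e_j$ be the $j$th unit vector of $\R^d$, and define
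\begin{gather*}
\rho_{nj}(u,y)=\int_0^y\big\{\dot\C_j(u)-\dot\C_j(\pi(u-n^{-1/2}se_j))\big\}\,ds,\\
\mathcal Lx=x-\nabla\C\cdot\vec x,\qquad\mathcal Q_n(x)(u)=\sum_{j=1}^d\rho_{nj}(u,x^{(j)}(u_j)).
\end{gather*}
The map $\Psi_n=\mathcal L+\mathcal Q_n$ is $K$-Lipschitz on the continuous functions.

A mixed difference of $\C$, with steps $a$ and $b$ in two distinct coordinates, is $O(|ab|)$, since the bivariate densities are bounded. Hence, for $u$ and $u+w$ in the cube,
\[
\C(u+w)-\C(u)=\sum_j\{\C(u+w_je_j)-\C(u)\}+O(|w|^2).
\]
Apply this with $w_j=G_{jn}^-(u_j)-u_j$. Lemma \ref{rep} then gives
\begin{equation}\label{Psi}
\|\A_n-\Psi_n(\B_n)\|\to0\quad\text{a.s.}
\end{equation}
Put $r_n=4\sqrt{\log\log n}$ and $\eta_n=\eta(2r_n/\sqrt n)$. By assumption $\eta_n^3r_n\to0$. The function $\rho_{nj}(u,\cdot)$ vanishes at $0$ and is $\eta_n$-Lipschitz on $[-2r_n,2r_n]$. By (\ref{block}), for each $\delta>0$ we have $R_\delta(\B_n)\le r_n$ eventually, a.s.

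\begin{lemma}\label{noise}
Fix $\delta>0$. There are centered Gaussian processes $\N_n$, each taking values in a finite-dimensional space of bounded functions, and constants $\varepsilon_n\to0$, such that $\E\|\N_n\|\to0$ and the following holds. Whenever $|h|_\B\le r_n$, there is a function $y$ with
\[
\|y-\mathcal Q_n(h)\|\le K\delta,\qquad|y|_{\N_n}\le\varepsilon_n|h|_\B.
\]
\end{lemma}
\noindent{\it Proof.} If $|h|_\B\le\delta/\eta_n$, take $y=0$. For the other $h$, we build one independent noise for each $j\le d$ and each power of two $r\in(\delta/\eta_n,2r_n]$. Fix $j$ and $r$, and put $M=\lceil r\eta_n/\delta\rceil$.

The periodic function $\theta\mapsto\rho_{nj}(u,r\sin\theta)$ has Lipschitz constant and supremum at most $r\eta_n$. Convolve it with the Jackson kernel of degree at most $M$ \citep[Chapter 7]{DL}. The result is a trigonometric polynomial
\[
T_u(\theta)=\sum_{m=1}^{2M+1}c_m(u)\phi_m(\theta)
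\]
that obeys the same two bounds and is within $Kr\eta_n/M\le K\delta$ of the original function. Here $(\phi_m)$ is the system $1,\cos\theta,\sin\theta,\cos2\theta,\ldots$, so that $|\phi_m|\le1$ and $|\phi_m'|\le m$. Parseval's identity gives $\sum_mm^2c_m(u)^2\le Kr^2\eta_n^2$.

Let $W_m$ be independent centered Gaussian processes on $[0,1]$ with covariances $m^{-1}e^{-m|s-s'|}$. These are Ornstein--Uhlenbeck processes, and
\[
|f|_{W_m}^2=mf(0)^2+\frac12\int_0^1(f'+mf)^2 .
\]
With $[s]=\lfloor M^2s\rfloor/M^2$, put
\[
\N^{j,r}(u)=\frac{M^{1/4}}r\sum_{m=1}^{2M+1}m^{5/4}c_m(u)W_m([u_j]).
\]
By the Cauchy--Schwarz inequality,
\[
\|\N^{j,r}\|\le K\eta_nM^{1/4}\max_s\Big(\sum_mm^{1/2}W_m([s])^2\Big)^{1/2}.
\]
For fixed $s$, the last factor has mean at most $KM^{1/4}$ and is a $1$-Lipschitz function of standard normal variables. There are $M^2+1$ values of $[s]$. Gaussian concentration therefore gives $\E\|\N^{j,r}\|\le K\eta_n\sqrt M$.

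Suppose that $r/2<|h|_\B\le r$, and put $\theta(s)=\arcsin(h^{(j)}(s)/r)$. By (\ref{CM}), $\int\theta'^2\le4$, so $|\phi_m\circ\theta|^2_{W_m}\le Km^2$. The function $y_j(u)=T_u(\theta([u_j]))$ thus satisfies
\[
|y_j|^2_{\N^{j,r}}\le Kr^2M^{-1/2}\sum_{m\le2M+1}m^{-1/2}\le K|h|_\B^2.
\]
Also $|h^{(j)}(s)-h^{(j)}([s])|\le r/M$. So $y_j(u)$ is within $K\delta$ of $\rho_{nj}(u,h^{(j)}(u_j))$.

Now add all the noises and take $y=\sum_jy_j$. Summing a geometric series in $r$, the total noise has expected norm at most $K(\eta_n^3r_n/\delta)^{1/2}\to0$. For this noise, the Cameron--Martin norm of $y$ is at most $K|h|_\B$. Multiplying the noise by a factor that tends to infinity slowly enough completes the proof.\eop

Fix $\delta\le1/2$. Let $\B,\B',\N_n$ be independent, with $\B'$ a copy of $\B$. Choose $\kappa\in(0,1]$ so small that $\Xi_n=\kappa\mathcal L\B'+\N_n$ satisfies $\PP(\|\Xi_n\|\le\delta)\ge1-\delta$ for large $n$. Let $\gamma_n$ be the law of $\mathcal L\B+\Xi_n$. It is also the law of $\sqrt{1+\kappa^2}\,\mathcal L\B+\N_n$, and it is a centered Gaussian law on a separable space of bounded functions.

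Let $R_\delta(x)\le r_n$, and choose $h$ with $\|x-h\|\le\delta$ and $|h|_\B=R_\delta(x)$. Take $y$ from Lemma \ref{noise}. Then $\mathcal Lh+y$ is within $K\delta$ of $\Psi_n(x)$. For large $n$, its squared Cameron--Martin norm under $\gamma_n$ is at most
\[
\{(1+\kappa^2)^{-1}+\varepsilon_n^2\}|h|_\B^2\le(1-\kappa^2/3)R_\delta(x)^2.
\]
Let $D_n(x)$ be the ball of radius $(K+1)\delta$ about $\Psi_n(x)$. By Fact 2(a),
\begin{equation}\label{ball}
\gamma_n(D_n(x))\ge c\exp\{-(1-\kappa^2/3)R_\delta(x)^2/2\}.
\end{equation}
The constant $c>0$ does not depend on $n$, because $\E\|\N_n\|\to0$. By Fact 2(b), we can choose $r_0$ such that
\begin{equation}\label{tail}
\E\big[\exp\{(1-\kappa^2/3)R_\delta(\B)^2/2\}\,;\,R_\delta(\B)>r_0\big]\le c\delta.
\end{equation}

Given $\B_n$, and for large $n$, draw a process $\Z_n'$ as follows.
\begin{enumerate}
\item If $R_\delta(\B_n)\le r_0$, add to $\mathcal L\B_n$ an independent copy of $\Xi_n$ conditioned on $\|\Xi_n\|\le\delta$.
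\item If $r_0<R_\delta(\B_n)\le r_n$, draw from $\gamma_n$ conditioned on $D_n(\B_n)$.
\item Otherwise draw from $\gamma_n$.
\end{enumerate}
The first case contributes at most $(1-\delta)^{-1}\gamma_n$ to the law of $\Z_n'$. The second contributes at most $\delta\gamma_n$, by (\ref{ball}) and (\ref{tail}). The third contributes at most $\delta\gamma_n$ for large $n$. So the law of $\Z_n'$ is at most $(1+4\delta)\gamma_n$.

In the first case $\|\mathcal Q_n(\B_n)\|\le d\eta_n(r_0+\delta)\to0$, and almost surely the third case occurs only finitely often. Thus (\ref{Psi}) gives $\limsup\|\A_n-\Z_n'\|\le K\delta$ a.s.

The diagonal argument now yields processes $\Z_n'$ with laws $\nu_n$, centered Gaussian laws $\gamma_n$, and constants $q_n<1$ tending to $1$, such that
\[
q_n\nu_n\le\gamma_n,\qquad\|\A_n-\Z_n'\|\to0\quad\text{a.s.}
\]
Let $V$ be one uniform variable, independent of all of these. If $V\le q_n$, put $\Z_n=\Z_n'$. Otherwise draw $\Z_n$ from $(\gamma_n-q_n\nu_n)/(1-q_n)$. Then $\Z_n$ has law $\gamma_n$, and almost surely $\Z_n=\Z_n'$ for all large $n$.\eop

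\subsection*{Proof of Theorem \ref{seq}(ii).}
We first prove a lower bound that complements Lemma \ref{noise}. Let $M$ be a power of two, and let $H$ be an $M\times M$ Hadamard matrix. For $1\le a,b\le M$, define
\[
F_{ab}(i,\sigma)=\sigma_aH_{bi},\qquad 1\le i\le M,\quad\sigma\in\{-1,1\}^M.
\]

\begin{lemma}\label{hadamard}
Let $G$ be a centered Gaussian vector indexed by the pairs $(i,\sigma)$. If $R^G_{1/10}(F_{ab})\le\rho$ for all $a,b$, then $\E\|G\|\ge M^{3/2}/(8\rho)$.
\end{lemma}
\noindent{\it Proof.} Write $G=TY'$ with $Y'$ standard normal. Choose $x_{ab}$ with $|x_{ab}|\le\rho$ and $\|Tx_{ab}-F_{ab}\|\le1/10$. Define linear maps on $\R^{M\times M}$ by
\[
Xv=\sum_{a,b}v_{ab}x_{ab},\qquad Fv=\sum_{a,b}v_{ab}F_{ab},\qquad\mathcal E=TX-F.
\]
The trace of $X^*X$ is at most $M^2\rho^2$. Its spectral projection $P$ on $[0,2\rho^2]$ therefore has rank at least $M^2/2$, and $\|XP\|_{\rm op}\le\sqrt2\rho$. Let $Y$ be standard normal in $\R^{M\times M}$. By Fact 2(e),
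\begin{equation}\label{ideal}
\sqrt2\rho\,\E\|G\|\ge\E\|TXPY\|\ge\E\|FPY\|-\E\|\mathcal EY\|.
\end{equation}
Each of the $M2^M$ coordinates of $\mathcal EY$ has standard deviation at most $M/10$. Hence
\[
\E\|\mathcal EY\|\le\frac M{10}\sqrt{2\log(2M2^M)}\le\frac{M^{3/2}}5 .
\]
Next,
\[
\|Fv\|=\max_i\sum_a|(vH)_{ai}|\ge\frac1M\sum_{a,i}|(vH)_{ai}| .
\]
The map $v\mapsto vH/\sqrt M$ is orthogonal. The entries of $(PY)H/\sqrt M$ thus have variances $p_{ai}\in[0,1]$ whose sum is the rank of $P$. Since $\sqrt{p_{ai}}\ge p_{ai}$, we get $\E\|FPY\|\ge(2\pi)^{-1/2}M^{3/2}$. Inserting both estimates in (\ref{ideal}) proves the lemma.\eop

\noindent{\it Step 1: the copula.} Let $k_0$ be large. For $k\ge k_0$ put $n=n_k=4^{k^2}$, let $s=s_k$ be the largest power of two with $216s^6\le\log k$, and set
\[
M=M_k=s^2,\qquad r=r_k=s^3=Ms=M^{3/2}.
\]
Then $s_k$ is of order $(\log\log n_k)^{1/6}$, and $\sqrt{\log k}\le Kr$.

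For each $k$ in turn, choose points $t_{k1}<\cdots<t_{kM}$ in $[1/4,3/4]$, at least $1/(10M)$ apart, so that all the intervals $I_{ki}=[t_{ki},t_{ki}+n_k^{-1/4}]$ are disjoint. This can be done greedily. Indeed, earlier levels exclude a set of measure at most $2\sum_kM_kn_k^{-1/4}<1/4$, and the points of the current level exclude measure at most $1/5$.

Fix a smooth function $\chi$, supported in $(-3,3)$, that equals $1$ on $[\frac12,\frac32]$ and $-1$ on $[-\frac32,-\frac12]$. For $\sigma\in\{-1,1\}^M\cup\{0\}$, put
\[
g_\sigma(x)=\sum_{a=1}^M\sigma_a\,\chi(x/s-6a).
\]
This function is supported in $(3s,9r)$. Inside each $I_{ki}$ place $2^M+1$ disjoint windows of length $20r/\sqrt n$, with centers $u_{i\sigma}$. There is room for them because $M\le\log k$. Define
\[
f(u_{i\sigma}+x/\sqrt n)=4g_\sigma(x)/\sqrt n,\qquad|x|\le10r,
\]
and put $f=0$ outside all windows.

The parts $f_k$ of $f$ that come from different levels have disjoint supports. They satisfy $\|f_k'\|\le K/s_k$ and $\|f_k''\|\le K\sqrt{n_k}$. So $f$ is continuously differentiable, and $\|f'\|\le1/2$ if $k_0$ is large. The modulus of continuity of $f'$ is at most
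\[
K\sup_k\min(1/s_k,\,t\sqrt{n_k})=O\big((\log\log1/t)^{-1/6}\big),
\]
as one sees by separating the cases $n_k\le1/t$ and $n_k>1/t$. Hence the copula $\C_f$ of (\ref{Cf}) has the stated regularity.

\smallskip\noindent{\it Step 2: the increments of $\A_n$.} For $i\le M$ and $\sigma\in\{-1,1\}^M$, put
\[
D_k(i,\sigma)=\A_{n_k}(u_{i\sigma},\tfrac12,1,\ldots,1)-\A_{n_k}(u_{i0},\tfrac12,1,\ldots,1).
\]
Let $\B_k'$ be the independent processes of (\ref{indep}), so that $\|\B_{n_k}-\B'_k\|\to0$ a.s. Let $\beta_k$ be minus the first margin of $\B_k'$, which is a standard Brownian bridge.

For $u=u_{i\sigma}$, $|x|\le10r$ and $|y|\le\log n$, direct calculation gives
\[
\sqrt n\Big\{\C_f\Big(u+\frac x{\sqrt n},\frac12+\frac y{\sqrt n},1,\ldots,1\Big)-\C_f\Big(u,\frac12,1,\ldots,1\Big)\Big\}=\frac x2+t_{ki}y+g_\sigma(x)+o(1).
\]
By Lemma \ref{rep}, almost surely and uniformly in $i$ and $\sigma$,
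\begin{equation}\label{Dk}
D_k(i,\sigma)=g_\sigma(\beta_k(t_{ki}))+o(1)\quad\text{whenever }\max_i|\beta_k(t_{ki})|\le10r.
\end{equation}
Since $g_\sigma$ vanishes on $[-3s,3s]$, it follows that $\|D_k\|\to0$ in probability.

For $a,b\le M$, let $E_k(a,b)$ be the event that
\[
|\beta_k(t_{ki})-s(6a+H_{bi})|\le s/2\quad\text{for all }i.
\]
On this event $g_\sigma(\beta_k(t_{ki}))=F_{ab}(i,\sigma)$. Let $h$ be the polygonal function through $(0,0)$, the points $(t_{ki},s(6a+H_{bi}))$, and $(1,0)$. Then
\[
\int_0^1h'^2\le8(7r)^2+M(2s)^2(10M)=432r^2.
\]
By Fact 2(a), $\PP(E_k(a,b))\ge\frac12e^{-216r^2}\ge1/(2k)$. These events are independent for different $k$. So, for \emph{every} deterministic sequence $(a_k,b_k)$,
\begin{equation}\label{hit}
\liminf_k\|D_k-F_{a_kb_k}\|=0\quad\text{a.s.}
\end{equation}

\smallskip\noindent{\it Step 3: the increments of $\Z_n$.} Suppose that Gaussian processes $\Z_n$ approximate $\A_n$ on an event $\Omega_0$ of positive probability. Define $X_k$ like $D_k$, with $\Z_{n_k}$ in place of $\A_{n_k}$. Then $\|X_k-D_k\|\to0$ on $\Omega_0$. Since $\|D_k\|\to0$ in probability, Fact 2(c) gives $\E\|X_k\|\to0$.

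Put $G_k=X_k-\E X_k$ and $\rho_k=2\sqrt{\log k}\le KM^{3/2}$. By Lemma \ref{hadamard}, for all large $k$ there is a pair $(a_k,b_k)$ with $R^{G_k}_{1/10}(F_{a_kb_k})>\rho_k$. For large $k$ we also have $\|\E X_k\|\le1/30$ and $\PP(\|G_k\|\le1/30)\ge1/2$. Hence, by Fact 2(b),
\[
\PP\big(\|X_k-F_{a_kb_k}\|\le1/30\big)\le\PP\big(R^{G_k}_{1/30}(G_k)>\rho_k\big)\le k^{-2}.
\]
The first Borel--Cantelli lemma needs no information on the joint law of the $X_k$. It gives $\liminf_k\|X_k-F_{a_kb_k}\|\ge1/30$ a.s. On $\Omega_0$ this contradicts (\ref{hit}).\eop

\subsection*{Proof of Corollary \ref{classes}.}
Part (iii) follows from Theorem \ref{seq}. For $\C\in\mathcal C_a$ we have $\omega(t)\le K(\eta(t)+\sqrt t)$, so $\omega$ passes the series test when $a>1/2$. Theorem \ref{kiefer} then gives sufficiency in (i) and (ii).

For necessity, take
\[
f(\tfrac12+x)=|x|\,(\log\log1/|x|)^{-1/2}
\]
for small $|x|$, and extend $f$ smoothly so that (\ref{Cf}) applies. We have $|f'(\frac12+x)|=O((\log\log1/t)^{-1/2})$ for $|x|\le2\sqrt t$, and $|f''(\frac12+x)|=O(t^{-1/2})$ for $|x|\ge\sqrt t$. Hence $\C_f\in\mathcal C_a$ for every $a\le1/2$.

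At $u=(\frac12,\frac12,1,\ldots,1)$ we have $S(u)e_1=e_1/2$. The second difference in this direction gives
\[
\zeta(t)\ge\tfrac14(\log\log2/t)^{-1/2}
\]
for small $t$. The series (\ref{test}) diverges for $\delta\le1/16$, and Theorem \ref{single}(ii) applies.\eop

\subsection*{Proof of Corollary \ref{noweak}.}
Take $d=2$ and $f(\frac12+x)=\frac12\int_0^x\sin(\log\log1/|y|)\,dy$ for small $|x|$, extended smoothly as before. For $0<|y|\le3t$,
\[
|f'(\tfrac12+y)-f'(\tfrac12+3t)|\le\frac{\log(3t/|y|)}{\log(1/(3t))},
\]
while $|f''(\frac12+y)|=O(1/(t\log1/t))$ for $|y|\ge t$. So the second differences of $f$ with step at most $t$ are $O(t/\log(1/t))$.

In (\ref{zeta}), the $j$th coordinate of $S(u)z$ is at most $t\sqrt{u_j(1-u_j)}$ in absolute value. If it carries $u_j$ out of $[0,1]$, it is therefore at most $t^2$, and can be replaced by zero at a cost $O(t^2)$. It follows that $\zeta(t)=O(1/\log(1/t))$, so Theorem \ref{single}(i) applies.

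Put $s_n=\sin\log\log\sqrt n$. Then $\sqrt n\,f(\frac12+x/\sqrt n)=s_nx/2+o(1)$ locally uniformly in $x$. By (\ref{repr}),
\[
\A_n(\tfrac12,\tfrac12)=\B_n(\tfrac12,\tfrac12)-\Big(\frac12+\frac{s_n}8\Big)\B_n^{(1)}(\tfrac12)-\frac12\B_n^{(2)}(\tfrac12)+o_\PP(1).
\]
The main term is centered normal with variance $1/16+s_n^2/256$, which has no limit.\eop

\end{document}
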